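# FedNAT: Uncoded Broadcasts Can Outperform Every Digital Scheme in Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax number of rounds for high-dimensional decentralized non-convex learning over noisy, power-limited broadcast links, on every vertex-transitive network. Let $K=L\Delta/\epsilon^2$ and $b=\sigma^2/(n\epsilon^2)$. Let $\nu$ be the degree and $\omega$ the noise-to-signal ratio. When receivers have independent noise, the answer is $K(b+\mathrm{diam}+\omega/\nu)$. When all receivers of a broadcast get the same noise, as assumed for FedNMUT, a further $K(\omega/\sqrt n+\sqrt{\omega b})$ rounds are necessary and sufficient. The same penalty applies to error-free links with the same Shannon capacity. A noisy network can therefore learn $\sqrt\nu$ times faster than its error-free digital counterpart, and it keeps linear speedup under $\nu$ times more noise. The upper bounds are attained by a new algorithm, Federated Neighbor-Averaged Tracking (FedNAT), in which weak uncoded broadcasts let a client's neighbors share out its compression error. The lower bounds hold for arbitrary randomized protocols and codes.

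## I. Introduction

### A. Motivation

There are two ways to train a model over noisy links. Clients can transmit their vectors as they are and use a method that tolerates the perturbation. They can also quantize, protect the bits with a channel code, and run a compressed method. It is natural to expect that the second approach, with ideal codes, is as good as anything else. We show that it can lose a polynomial factor, and we find the optimal cost with and without it.

Our starting point is the FedNMUT algorithm of Chellapandi, Upadhyay, Hashemi, and Żak [1], which adds channel noise to update tracking [2]. Each client broadcasts one vector per round. All its neighbors receive the *same* perturbed vector, and the sender knows that vector too. This keeps the stored copies of the models synchronized, so it looks like a favorable assumption compared with independent noise at each receiver. For optimal protocols the comparison goes the other way.

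### B. Literature Overview

Averaging over noisy links is studied in [3], [4]. For non-convex objectives, two-time-scale mixing gives a rate close to $T^{-1/3}$ after $T$ rounds [5]. The rate reported in [1] is $T^{-1/2}$, with channel noise in the leading term. Noise-tolerant tracking for strongly convex problems is developed in [6], [7], and the noise-dominated regimes of decentralized gradient descent are described in [8]. These optimization results concern particular algorithms.

For digital links, terms of the form $K\omega/\sqrt n$ and $K\sqrt{\omega b}$ appear in the server-based methods MARINA [9] and Shadowheart SGD [10], with $\omega$ playing the role of a compression ratio. The closest lower bounds are due to Tyurin, for a server [11] and for graphs with a separate bandwidth on each edge [12]. They cover zero-respecting algorithms that transmit coordinates selected independently of the data. Removing these restrictions is posed as a problem in [12].

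Uncoded transmission is known to beat separate source and channel coding when signals superpose at a receiver [13]. Our model has no superposition. Independent noise at many receivers is exploited for Boolean computation in [14], [15], and repeated amplification of a weak broadcast is used in [16].

Our algorithm borrows gradient shifts [17], periodic resets [9], error feedback [18], and packings of dominating trees [19]. Our hard instances build on the randomized chains, soft projection, and smoothed indicators of [20], [21], and on splitting a chain between clients [22]. Lemma 7 is a distributed data-processing inequality of the type in [23], proved by the Fisher-information method of [24].

### C. Paper's Contributions

1. We give an averaging procedure with relative mean-squared error $1/n$ whose noise cost is about $\omega/\nu$ rounds. Sending one vector over one link takes about $\omega$ rounds.
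2. We build FedNAT on this procedure. Its round complexity has no term coupling gradient noise with channel noise. Heterogeneity enters only through logarithms, and all clients output the same model.
3. We prove lower bounds for all protocols on every connected graph. They match the upper bounds on all vertex-transitive graphs, including the ring, torus, and fully connected networks of [1]. They show that no digital scheme can match FedNAT in general.

## II. Problem Statement, Algorithm, and Assumptions

### A. Problem Statement

There are $n\ge2$ clients on a connected graph $G$. They seek a point $\hat x\in\mathbb R^d$ with $\|\nabla f(\hat x)\|\le\epsilon$, where
$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Client $i$ has neighbors $\mathcal N(i)$, not including itself, and degree $\nu_i$. The minimum and average degrees are $\nu_{\min}$ and $\bar\nu$. A bar over a vector denotes its average over clients.

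In each round, client $i$ broadcasts one vector $s_i\in\mathbb R^d$ with $\|s_i\|^2\le P$. It receives each neighbor's broadcast separately. It then obtains one stochastic gradient of $f_i$ at a point of its choice. A power limit is needed because otherwise rescaling the messages would remove the noise.

Let $D^2$ bound the noise variance, and put $\omega=D^2/P$.

**Definition 1 (Channels).**

- **(I) Independent noise.** Neighbor $l$ receives $s_i+\delta_{li}$.
- **(C) Common noise**, as in [1]. Every neighbor receives $s_i+\delta_i$, and so does client $i$.
- **(D) Digital.** In place of $s_i$, client $i$ broadcasts $\lceil\frac d2\log_2(1+1/\omega)\rceil$ bits without error. This is the Shannon capacity of a Gaussian link, rounded up.

A *protocol* may use arbitrary measurable rules, unlimited memory, shared randomness, and knowledge of $G$ and the problem parameters. Its output may be any function of all clients' memories, such as the average model.

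**Definition 2 (Backbones).** A *backbone* is a rooted tree in $G$ such that every vertex lies in the tree or is adjacent to it. For $h\ge1$ and $q\le1$, the graph is *$(h,q)$-coverable* if some random backbone always has depth at most $h$ and contains each vertex with probability at most $q$.

A backbone meets every closed neighborhood, so $q\ge1/(\nu_{\min}+1)$. We write $\mathrm{sep}(G)$ for the largest distance between two vertex sets of size at least $n/4$ each.

We now describe the algorithm. Split the coordinates into $\lfloor\omega\rfloor$ blocks of size $O(d/\omega)$, and set $\tau^2=\epsilon^2/90$.

**Algorithm 1: $\mathrm{AVG}_{m,J}(u_1,\dots,u_n)$**

Set $e_i^0=u_i$. For $j=0,\dots,J-1$, all clients do the following.

1. Round each coordinate of $e_i^j$, randomly and without bias, to a grid of spacing $\tau/\sqrt{dJ}$. Call the result $a_i^j$.
2. Keep each block of $a_i^j$ independently with probability $1/m$, using shared coins. Form $c_i^j$ by multiplying the kept blocks by $m$ and setting the others to zero. Broadcast the kept blocks and $\|a_i^j\|^2$ *with a code*.
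3. Broadcast $\sqrt P\,a_i^j/\|a_i^j\|$ *uncoded* for $\lceil\omega/m\rceil$ rounds, sending zero if $a_i^j=0$. Neighbor $l$ averages and rescales what it receives to get an estimate $\tilde a_{li}^j$ of $a_i^j$.
4. Set $e_l^{j+1}=\sum_{i\in\mathcal N(l)}(\tilde a_{li}^j-c_i^j)/\nu_i$.

Compute $U=\sum_{j<J}\bar c^{\,j}$ exactly along backbones, and return it to all clients.

When $J=1$, steps 3 and 4 do not affect the output and are omitted. The procedure is then purely digital.

To see the idea, take $m\approx\nu/8$. The compression error $a_i-c_i$ is much larger than $a_i$, so the sender cannot feed it back without causing divergence. Instead, each neighbor takes over a $1/\nu$ share of the error, computed from its own very noisy copy of $a_i$. This splitting makes the residuals contract. The shares add up to the true error plus the *average* of $\nu$ independent noises, so the network sum is nearly preserved.

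**Algorithm 2: FedNAT**

The parameters are integers $N,B,m,J$ and $2\le Q\le n$. Set $\beta=Q^{-1/2}$ and $x^0=0$. For $k=0,\dots,N-1$:

1. Client $i$ averages $B$ stochastic gradients at $x^k$ to get $g_i^k$.
2. If $Q$ divides $k$, *reset*: $y_i^k=g_i^k$ and $Y^k=\hat g^k=\mathrm{AVG}_{1,1}(g^k)$.
3. Otherwise, set $u_i^k=g_i^k-y_i^{k-1}$ and $U^k=\mathrm{AVG}_{m,J}(u^k)$, and update
$$\hat g^k=Y^{k-1}+U^k,\qquad y_i^k=y_i^{k-1}+\beta u_i^k,\qquad Y^k=Y^{k-1}+\beta U^k.$$
4. Set $x^{k+1}=x^k-\hat g^k/(4L)$.

Output $x^k$ for a shared, uniformly random $k<N$.

### B. Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** Each query uses a fresh sample. It returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.

**Assumption 3 (Noise model).** There is one noise vector per directed link and round in (I), and one per client and round in (C). These vectors are independent of one another and of all other sources of randomness. They have mean zero and second moment at most $D^2$. We assume $1\le\omega\le d$.

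**Assumption 4 (Client dissimilarity).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

Throughout,
$$K=\frac{L\Delta}{\epsilon^2}\ge1,\qquad b=\frac{\sigma^2}{n\epsilon^2},\qquad \Lambda=\log\big(nd(2+K)(2+\sigma/\epsilon)(2+\zeta/\epsilon)\big).$$
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. The letters $c,C$ denote positive absolute constants.

For $X\in\{\mathrm I,\mathrm C,\mathrm D\}$, let $T_X^*$ be the fewest rounds in which some protocol succeeds with probability at least $2/3$ on every admissible instance. In this definition the channel noise is $\mathsf N(0,D^2I/d)$. Our upper bounds need only Assumption 3.

## III. Convergence Analysis

Each theorem is preceded by the lemmas it uses. The lemmas are proved in the Appendix.

### A. Upper Bounds

**Lemma 1.**

(a) A vertex-transitive graph of degree $\nu$ is $(3\,\mathrm{diam},\,O(\log n/\nu))$-coverable.

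(b) A $\kappa$-vertex-connected graph is $(O(n\log n/\kappa),\,O(\log n/\kappa))$-coverable.

(c) A vertex-transitive graph satisfies $\mathrm{sep}(G)\ge\mathrm{diam}/(3\log_{4/3}n)$.

An *ideal* execution is one in which every coded message arrives exactly. Uncoded messages remain noisy.

**Lemma 2.** Let $V=\frac1n\sum_i\|u_i\|^2$. An ideal execution of Algorithm 1 has the following accuracy.

(a) If $J=1$ and $m\le n$, then $\mathbb E\|U-\bar u\|^2\le(m-1)V/n+\tau^2$.

(b) On channel (I), if $m\le\nu_{\min}/8$ and $J=\lceil\log_4(4n)\rceil$, then $\mathbb E\|U-\bar u\|^2\le V/n+\tau^2$.

In both cases $\mathbb EU=\bar u$, and $\frac1n\sum_i\mathbb E\|a_i^j\|^2\le V+\tau^2$ for every $j$.

**Lemma 3.** Let $G$ be $(h,q)$-coverable, and fix any constant $C$. Either call in Lemma 2 can be implemented in $\tilde O(h+\omega q+\omega/m)$ rounds. Outside an event of probability $e^{-C\Lambda}$, all clients obtain the ideal output, provided that all $\|a_i^j\|\le e^{C\Lambda}\epsilon$.

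**Lemma 4.** Suppose that the calls in step 3 of Algorithm 2 are conditionally unbiased, with mean-squared error at most $V/Q+\tau^2$. Take $N=\lceil240K\rceil$ and $B=\max\{1,\lceil210nb/Q\rceil\}$. Then the ideal execution satisfies
$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x^k)\|^2\le\frac{\epsilon^2}{10}.$$
Moreover, the sum of $\mathbb EV$ over all calls is at most $e^{O(\Lambda)}\epsilon^2$.

**Theorem 1 (Convergence of FedNAT).** Let Assumptions 1–4 hold, and let $G$ be $(h,q)$-coverable. With probability at least $2/3$, all clients output the same $\epsilon$-stationary point after
$$\tilde O\big(K(b+h+\omega q)+\omega\big)$$
rounds on channel (I), and after
$$\tilde O\Big(K\Big(b+h+\omega q+\frac{\omega}{\sqrt n}+\sqrt{\omega b}\Big)+\omega\Big)$$
rounds on channels (C) and (D).

*Proof.* Suppose that $m,J,Q$ meet the hypothesis of Lemma 4. By Markov's inequality, the ideal output is $\epsilon$-stationary with probability at least $0.9$. By the last assertions of Lemmas 2 and 4, all rounded vectors have norm at most $e^{O(\Lambda)}\epsilon$ with probability at least $0.99$. Lemma 3 and a union bound then show that the real and ideal executions agree with probability at least $0.98$.

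There are $N$ batches and at most $1+N/Q$ resets. The number of rounds is therefore
$$\tilde O\Big(K\Big(h+\omega q+\frac\omega m+\frac{\omega+nb}{Q}\Big)+\omega\Big).\tag{1}$$

On channel (I), take $Q=n$. If $\nu_{\min}\ge8$, use Lemma 2(b) with $m=\lfloor\nu_{\min}/8\rfloor$. Otherwise use $m=J=1$. In both cases $\omega/m+\omega/n=O(\omega q)$, which gives the first bound.

On channels (C) and (D), put $X=\sqrt{n(\omega+nb)/\omega}$. Take $Q=\min\{n,\lceil X\rceil\}$, $m=\lceil n/Q\rceil$, and $J=1$. Lemma 2(a) supplies the required accuracy. Also,
$$\frac\omega m+\frac{\omega+nb}{Q}\le\frac{3\omega X}{n}+\frac\omega n+b,\qquad \frac{\omega X}{n}\le\frac\omega{\sqrt n}+\sqrt{\omega b}.$$
Substitution in (1) gives the second bound. ∎

### B. Lower Bounds

We show that optimization can force the network to win a communication game many times in succession.

**Definition 3 (Key game).** Fix disjoint sets $\mathcal A,\mathcal B$ of at least $n/4$ clients each, and a dimension $d_0\in[d/2,d]$. Below, $v$ and all vectors denoted by $\xi$ are independent $\mathsf N(0,I/d_0)$ vectors in $\mathbb R^{d_0}$.

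For $i\in\mathcal A$, put $v_i=v+\alpha\xi_i$. At the end of every communication round:

- each $i\in\mathcal A$ observes $v_i+s\xi$, with a fresh $\xi$;
- each client in $\mathcal B$ names a point $p$ in the unit ball.

The clients win if some named point has $\langle v,p\rangle\ge1/4$.

We use two settings. The *sampled key* has $(\alpha,s)=(0,c_0\sigma/\epsilon)$, where $c_0$ is a small absolute constant. The *split key* has $(\alpha,s)=(\sqrt n/40,0)$.

**Lemma 5.** Let $\phi(x)=x/\sqrt{1+\|x\|^2}$, with Jacobian $\phi'(x)$. If $\|w\|\ge100$ and $\|x-\phi'(x)w\|\le1/10$, then $\big\|\phi(x)-w/\|w\|\big\|\le1/8$.

**Lemma 6.** Fix a channel, the sets $\mathcal A,\mathcal B$, one of the two settings, and $0<t\le e^{2\Lambda}$. Suppose that, for every $d_0\in[d/2,d]$, no protocol wins within $\lfloor t\rfloor$ rounds with probability above $1/10$. If $K\ge C(1+\alpha)$, $\zeta\ge C(1+\alpha)\epsilon$, and $d\ge CK\Lambda$, then
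$$T^*\ge\frac{cKt}{1+\alpha}.$$

**Lemma 7.** Suppose that each $i\in\mathcal A$ starts with $g_i=v+\gamma^{-1/2}\xi_i$ and that the other clients have no input. Run a deterministic protocol for $t$ rounds on channel (C) or (D). If $\Pi$ lists all broadcasts as received, then
$$I(v;\Pi)\le 2\gamma ntd/\omega.$$

**Theorem 2 (Limits of all protocols).** Let $G$ be connected. Suppose that $K\ge C$, $\zeta\ge C\epsilon$, and $d\ge CK\Lambda$. On all three channels,
$$T^*\ge cK\big(b+\mathrm{sep}(G)+\omega/\bar\nu\big).$$
On channels (C) and (D), we also have $T^*\ge cK\sqrt{\omega b}$. If in addition $K\ge C\sqrt n$ and $\zeta\ge C\sqrt n\,\epsilon$, then $T^*\ge cK\omega/\sqrt n$ on these two channels.

*Proof.* We apply Lemma 6 once for each term. Its hypothesis is automatic when $t<1$, and replacing $t$ by $\lfloor t\rfloor$ only improves the estimates below. We fix the protocol's random coins. The sets $\mathcal A,\mathcal B$ are arbitrary unless specified, and cases 1–4 use the sampled key.

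A point chosen independently of $v$ wins with probability at most $e^{-d_0/32}\le e^{-d/64}$. The dimension condition gives $nte^{-d/64}\le e^{-d/100}$. Suppose that all named points are functions of a random variable $Z$. Fano's inequality (F3 in the Appendix) then gives
$$I(v;Z)\le d/2000\quad\Longrightarrow\quad\Pr(\text{win})\le1/10.\tag{2}$$

*1. Distance.* Choose $\mathcal A,\mathcal B$ at distance $t=\mathrm{sep}(G)$. Every point named in the first $t$ rounds is independent of $v$, so a union bound suffices.

*2. Degree.* Let $\mathcal B$ consist of the $\lceil n/4\rceil$ clients of smallest degree, and let $\mathcal A$ be the rest. Every $j\in\mathcal B$ has $\nu_j\le2\bar\nu$. Take $t=\omega/(1000\bar\nu)$, and fix $j\in\mathcal B$.

On a Gaussian channel, compare the game with one in which the signals reaching $j$ are replaced by pure noise. On (C), this replacement applies to everyone who hears those signals. In the modified game, the points named by $j$ are independent of $v$.

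Each received signal contributes a factor to the likelihood ratio. Under the modified law, its conditional second moment is $\exp(d\|s_i\|^2/D^2)\le e^{d/\omega}$. Iterated conditioning and Cauchy–Schwarz give
$$\Pr(j\text{ wins})\le\big(t\,e^{-d/64+\nu_jtd/\omega}\big)^{1/2}.$$

On (D), client $j$ can receive at most $e^{2\nu_jtd/\omega}$ message sequences. A union bound over them gives $\Pr(j\text{ wins})\le te^{-d/64+d/250}$. In either case, the sum over $j\in\mathcal B$ is below $1/10$.

*3. Sampling.* Assume $\sigma>0$, and give each $i\in\mathcal A$ its $t$ observations in advance. Their mean has the form $g_i=v+\gamma^{-1/2}\xi_i$, where
$$\gamma=t/s^2=t/(c_0^2nb).$$
The deviations from the means are independent of $(v,g)$, so we may fix them. Let $Z$ consist of $g$ and the channel noise. Then
$$I(v;Z)=\tfrac{d_0}2\log(1+|\mathcal A|\gamma)\le \frac{dt}{2c_0^2b}.$$
Thus (2) applies with $t=cb$.

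*4. Sampling and communication together.* On (C) or (D), make the same reduction and take $Z=\Pi$. Lemma 7 gives $I(v;\Pi)\le2t^2d/(c_0^2b\omega)$. Thus (2) applies with $t=c\sqrt{\omega b}$.

*5. Heterogeneity.* On (C) or (D), use the split key and give $g_i=v_i$ to each $i\in\mathcal A$ in advance. Now $\gamma=1600/n$, and Lemma 7 gives $I(v;\Pi)\le3200\,td/\omega$. Thus (2) applies with $t=c\omega$. Lemma 6 loses a factor $1+\alpha=O(\sqrt n)$.

Finally, the maximum of finitely many lower bounds is at least their average. ∎

The two theorems combine to give the main result.

**Corollary 1 (Optimal round complexity).** Let $G$ be vertex-transitive of degree $\nu$. Suppose that $K\ge Cn$, $\zeta\ge C\sqrt n\,\epsilon$, and $d\ge CK\Lambda$. Then
$$T^*_{\mathrm I}=\tilde\Theta\Big(K\Big(b+\mathrm{diam}+\frac\omega\nu\Big)\Big),$$
$$T^*_{\mathrm C},\ T^*_{\mathrm D}=\tilde\Theta\Big(K\Big(b+\mathrm{diam}+\frac\omega\nu+\frac\omega{\sqrt n}+\sqrt{\omega b}\Big)\Big).$$

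*Proof.* Insert Lemma 1(a) into Theorem 1, and Lemma 1(c) into Theorem 2. The additive $\omega$ in Theorem 1 is at most $K\omega/\nu$. ∎

By Lemma 1(b), the terms involving $\omega$ also match on every graph whose vertex connectivity is comparable to its average degree.

## IV. Comparison of Topologies

The table evaluates Corollary 1 on the three topologies of [1]. Its entries are $T^*/K$. Logarithmic factors are suppressed throughout this section.

| Topology | Independent noise | Common noise or digital |
|---|---|---|
| Ring | $b+n+\omega$ | $b+n+\omega$ |
| Square torus | $b+\sqrt n+\omega$ | $b+\sqrt n+\omega$ |
| Fully connected | $b+1+\omega/n$ | $b+1+\omega/\sqrt n+\sqrt{\omega b}$ |

*Noise tolerance.* Suppose that $b\ge\mathrm{diam}$. Linear speedup means finishing in $Kb=L\Delta\sigma^2/(n\epsilon^4)$ rounds. With independent noise, this is possible exactly when $\omega\lesssim\nu b$. With common noise or digital links, it is possible exactly when $\omega\lesssim b$. For those two channels, a higher degree does not raise the threshold.

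*Size of the gap.* At $\omega=\nu b$ and $b\ge\mathrm{diam}$, every digital protocol is slower than FedNAT by a factor $\sqrt\nu$. This is the largest possible gap, since each extra term is at most $\sqrt\nu\,(b+\omega/\nu)$.

*Exact gradients.* The gap does not require sampling noise. On the fully connected network with $\sigma=0$ and $\omega\ge n$, the two complexities are $K\omega/n$ and $K\omega/\sqrt n$.

No capacity bound is violated. The $\nu$ neighbors of a client jointly receive $\nu$ independent observations of its broadcast. A code that each neighbor decodes separately makes those observations redundant, whereas Algorithm 1 uses all of them.

## V. Summary and Conclusions

We obtained matching bounds for decentralized non-convex learning under independent noise, common noise, and ideal digital communication. Independent noise permits a polynomial improvement over the other two on networks of polynomial degree. FedNAT attains it by adding short uncoded transmissions to a sparsified tracking method.

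The results assume a fixed known graph, separate reception from each neighbor, and a power limit in every round. The lower bounds require dimension at least $K$ times a logarithm. We have not optimized logarithmic factors or run numerical experiments, and the gap disappears on graphs of bounded degree. The exact complexity on irregular graphs with small vertex cuts remains open.

## Appendix

### A. Background Results

Information is measured in nats. We use the following standard facts.

**(F1)** If $\xi\sim\mathsf N(0,I/k)$ in $\mathbb R^k$, or $\xi$ is uniform on the unit sphere, then $\Pr(\langle\xi,p\rangle\ge a)\le e^{-ka^2/2}$ for $\|p\|\le1$ and $a>0$. In the Gaussian case, $\Pr(|\|\xi\|-1|>0.1)\le2e^{-ck}$.

**(F2)** Let $\mu_0=\mathsf N(0,I/k)$. A law $\mu$ with mean $\bar\mu$ satisfies $\mathrm{KL}(\mu\|\mu_0)\ge\frac k2\|\bar\mu\|^2$. If $\mu$ has a smooth positive density, the logarithmic Sobolev inequality [25] gives
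$$\mathrm{KL}(\mu\|\mu_0)\le\tfrac1{2k}\,\mathbb E_\mu\|\nabla\log(d\mu/d\mu_0)\|^2.$$

**(F3)** Suppose an event has probability at most $p_0$ under the product of the laws of $v$ and $Z$. Its probability under their joint law is at most $(I(v;Z)+\log2)/\log(1/p_0)$.

**(F4)** A graph of minimum degree $\nu$ has a dominating set of size at most $n(1+\log(\nu+1))/(\nu+1)$ [26].

**(F5)** In a $\kappa$-vertex-connected graph, the connected dominating sets can be given nonnegative weights of total $\Omega(\kappa/\log n)$, such that the sets containing any one vertex have total weight at most one [19].

### B. Technical Results for the Upper Bounds

**Proof of Lemma 1.** (a) Take a dominating set $S$ from (F4). Form an auxiliary graph on $S$ by joining vertices whose distance in $G$ is at most three. Replacing each vertex of a shortest path by a vertex dominating it shows that the auxiliary graph has diameter at most $\mathrm{diam}(G)$.

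Take a breadth-first tree of the auxiliary graph and expand its edges into paths in $G$. The resulting subgraph has at most $3|S|$ vertices and contains a backbone of depth at most $3\,\mathrm{diam}$. Apply a uniformly random automorphism. Each vertex now lies in the backbone with probability at most $3|S|/n$.

(b) Normalize the weights in (F5). This gives a random connected dominating set containing each vertex with probability at most $q_0=O(\log n/\kappa)$. Its size is at most $2q_0n$ with probability at least $1/2$. Condition on this event and take a spanning tree.

(c) We use standard ball growing. Put $r=\lfloor\mathrm{diam}/(3\log_{4/3}n)\rfloor$. Choose a remaining vertex, and let $n_j$ count the remaining vertices within distance $jr$ of it in $G$. The least $j$ with $n_{j+1}\le\frac43n_j$ is at most $\log_{4/3}n$. Call those $n_j$ vertices a *core*, delete all $n_{j+1}$ vertices, and repeat.

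The cores cover at least $3n/4$ vertices, and distinct cores are at distance at least $r+1$. Each core lies in a ball of radius at most $\mathrm{diam}/3$. Such a ball has at most $n/2$ vertices, because two such balls with antipodal centers are disjoint and have equal size.

Collect cores in decreasing order of size until their union has at least $n/4$ vertices. This union has at most $n/2$ vertices, so the other cores also contain at least $n/4$. Hence $\mathrm{sep}(G)\ge r+1$. ∎

**Proof of Lemma 2.** Rounding is unbiased and adds variance at most $\tau_0^2=\tau^2/(4J)$ to each vector. Given $a_i^j$, the vector $c_i^j$ has mean $a_i^j$ and variance $(m-1)\|a_i^j\|^2$, independently across clients.

(a) The error has mean zero and second moment at most $\tau_0^2+(m-1)(V+\tau_0^2)/n$. The claims follow.

(b) Put $V_j=\frac1n\sum_i\mathbb E\|e_i^j\|^2$ and $A_j=\frac1n\sum_i\mathbb E\|a_i^j\|^2$. Then $A_j\le V_j+\tau_0^2$.

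Condition on the vectors $a_i^j$. The errors $\tilde a_{li}^j-a_i^j$ are independent of one another and of the masks. They have mean zero and second moment at most
$$\frac{\omega}{\lceil\omega/m\rceil}\|a_i^j\|^2\le m\|a_i^j\|^2.$$
The summands of $e_l^{j+1}$ are therefore independent and centered. Sender $i$ contributes to $\nu_i$ residuals, so
$$V_{j+1}\le\frac1n\sum_i\nu_i\,\frac{2m\,\mathbb E\|a_i^j\|^2}{\nu_i^2}\le\frac{A_j}4.$$
It follows that
$$A_j\le4^{-j}V+\tfrac43\tau_0^2,\qquad V_J\le\frac V{4n}+\tfrac13\tau_0^2.$$

Averaging step 4 over clients gives $\bar e^{j+1}=\bar a^j-\bar c^{\,j}+\bar\delta^j$, where
$$\bar\delta^j=\frac1n\sum_i\frac1{\nu_i}\sum_{l\in\mathcal N(i)}(\tilde a_{li}^j-a_i^j).$$
Independence *across receivers* now yields
$$\mathbb E\|\bar\delta^j\|^2\le\frac{mA_j}{n\nu_{\min}}\le\frac{A_j}{8n}.$$
Telescoping,
$$U-\bar u=\sum_{j<J}(\bar a^j-\bar e^j+\bar\delta^j)-\bar e^J.$$
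Every term has mean zero. The rounding errors and the $\bar\delta^j$ are martingale differences, so their sum has second moment at most $V/(6n)+\frac76J\tau_0^2$. Also $\mathbb E\|\bar e^J\|^2\le V_J$. Hence
$$\mathbb E\|U-\bar u\|^2\le\frac V{3n}+\frac V{2n}+3J\tau_0^2\le\frac Vn+\tau^2.\qquad∎$$

**Proof of Lemma 3.** *Packets.* Measured in grid units, all coordinates, squared norms, and partial sums to be sent are integers of $O(\Lambda)$ bits. A *packet* holds one block or one squared norm, so it has $O(d\Lambda/\omega)$ bits. On (D), it takes $O(\Lambda)$ rounds.

On a noisy channel, send $k=\lfloor d/\omega\rfloor$ bits at a time, on $k$ coordinates, with amplitudes $\pm\sqrt{P/k}$. In each round, shift the coordinates cyclically by a fresh shared uniform amount. The noise on each bit then has mean zero and variance at most $D^2/d\le P/k$.

By Chebyshev's inequality, the average of four repetitions has the wrong sign with probability at most $1/4$. A majority of $O(\Lambda)$ such averages fails with probability at most $e^{-C'\Lambda}$, for any chosen constant $C'$. So a packet reaches all neighbors in $O(\Lambda^2)$ rounds.

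*Local steps.* By a Chernoff bound, each client keeps $O(\omega/m+\Lambda)$ blocks in a pass, except with probability $e^{-C'\Lambda}$. Reserving this many packets per pass, steps 1–4 take $\tilde O(1+\omega/m)$ rounds in total.

*Global sum.* Draw an independent backbone for each block. Assign each client to one backbone vertex that is equal or adjacent to it. That vertex already knows the client's contributions to the block. It remains to add the contributions up the tree and pass the total down. Every backbone vertex broadcasts the total, so every client hears it.

Divide time into frames, and launch $\lceil1/q\rceil$ blocks per frame. For a block launched in frame $t_0$, a vertex at depth $r$ sends its partial sum in frame $t_0+h-r$. It sends the total in frame $t_0+h+1+r$. This schedule uses $O(h+\omega q)$ frames.

For a fixed client and frame, the number of packets to send is a sum of independent indicators, one per block. Each depth corresponds to at most two launch frames. The mean is therefore at most $2q\lceil1/q\rceil\le4$. Frames holding $O(\Lambda)$ packets suffice, except with probability $e^{-C'\Lambda}$.

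There are $e^{O(\Lambda)}$ possible failures in total. A union bound with $C'$ large completes the proof. ∎

**Proof of Lemma 4.** Write $\sigma_B^2=\sigma^2/B$, $S_k=\mathbb E\|x^{k+1}-x^k\|^2$, and $S=\sum_{k<N}S_k$. Define
$$p_k=\frac1n\sum_i\mathbb E\|y_i^k-\nabla f_i(x^k)\|^2,\qquad r_k=\frac1n\sum_i\mathbb E\|u_i^k\|^2,$$
with $r_k=0$ at resets.

At a reset, $p_k\le\sigma_B^2$. At any other step, unbiasedness, smoothness, and Young's inequality give
$$p_k\le(1-\beta)^2\Big(\frac{p_{k-1}}{1-\beta}+\frac{L^2S_{k-1}}\beta\Big)+\beta^2\sigma_B^2.$$
Thus, for all $k\ge1$,
$$(p_k-\sigma_B^2)_+\le(1-\beta)(p_{k-1}-\sigma_B^2)_++L^2S_{k-1}/\beta.$$
Summing gives $\sum_kp_k\le N\sigma_B^2+QL^2S$. Since $r_k\le\sigma_B^2+2p_{k-1}+2L^2S_{k-1}$,
$$\sum_kr_k\le3N\sigma_B^2+4QL^2S.\tag{3}$$

Let $w^k$ be the error of the call at step $k$. If $k$ is not a reset and $k_0$ is the latest reset, then
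$$\hat g^k-\nabla f(x^k)=\big(\bar g^k-\nabla f(x^k)\big)+w^{k_0}+\beta\sum_{k_0<j<k}w^j+w^k.$$
At a reset, only the first two terms occur. The terms are martingale differences and hence orthogonal.

A reset error has second moment at most $\tau^2$. Every other $w^j$ occurs once with weight one, and at most $Q=\beta^{-2}$ times with weight $\beta$. Using (3) and $Q\le n$,
$$\sum_k\mathbb E\|\hat g^k-\nabla f(x^k)\|^2\le\frac{N\sigma_B^2}n+3N\tau^2+\frac2Q\sum_kr_k\le\frac{7N\sigma_B^2}Q+3N\tau^2+8L^2S.$$

Smoothness and the step size $1/(4L)$ imply
$$\|\nabla f(x^k)\|^2+12L^2\|x^{k+1}-x^k\|^2\le8L\big(f(x^k)-f(x^{k+1})\big)+\|\hat g^k-\nabla f(x^k)\|^2.$$
Summing and taking expectations,
$$\sum_k\mathbb E\|\nabla f(x^k)\|^2+4L^2S\le8L\Delta+\frac{7N\sigma_B^2}Q+3N\tau^2\le\frac{N\epsilon^2}{10}.\tag{4}$$
This proves the first assertion.

Inequalities (3) and (4) bound the sum of $\mathbb EV$ over calls that are not resets. At a reset, $\mathbb EV\le\sigma^2+\zeta^2+\mathbb E\|\nabla f(x^k)\|^2$, and (4) applies again. ∎

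### C. Technical Results for the Lower Bounds

**Proof of Lemma 5.** Let $r=\sqrt{1+\|x\|^2}$. The matrix $\phi'(x)$ is symmetric, with eigenvalue $r^{-3}$ along $x$ and $r^{-1}$ on the orthogonal complement. Applying its inverse to the hypothesis and dividing by $r^4$ gives
$$\|\phi(x)-w/r^4\|\le1/(10r).$$
Hence $100/r^4\le1.1$, so $r\ge3$ and $\|\phi(x)\|\ge\sqrt{8/9}$. It follows that $\big|\|w\|/r^4-1\big|\le\frac1{30}+1-\sqrt{8/9}$. By the triangle inequality, the required distance is at most $\frac1{15}+1-\sqrt{8/9}<\frac18$. ∎

**Proof of Lemma 6.** We construct an objective with $M$ hidden directions. A direction is revealed only when a client in $\mathcal B$ makes a query aligned with a key held by $\mathcal A$. All keys use the same large block of coordinates, so each has dimension comparable to $d$.

*Step 1: Construction.* Let $M=\lfloor c_1K/(1+\alpha)\rfloor\ge2$, with $c_1$ a small absolute constant. Put $d_1=\lfloor d/(2M)\rfloor$ and $d_0=d-Md_1$. Write $x=(x_0,x_1,\dots,x_M)$, with $x_0\in\mathbb R^{d_0}$ and the other blocks in $\mathbb R^{d_1}$.

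Independently for each $k$, draw a uniform unit vector $\theta_k\in\mathbb R^{d_1}$, and keys $v_k$ and $v_{k,i}=v_k+\alpha\xi_{k,i}$ as in Definition 3. Let $\bar v_k$ be the average of the $v_{k,i}$ over $\mathcal A$. By (F1), with probability at least $0.99$, for all $k$ and $i$,
$$0.9\le\|v_k\|\le1.1,\qquad\|\bar v_k-v_k\|\le0.1,\qquad\|v_{k,i}\|\le2(1+\alpha).\tag{5}$$

Fix a smooth nondecreasing function $\chi$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $p=\phi(x_0)$ and $z_k=\langle\theta_k,\phi(x_k)\rangle$. Define
$$\psi(a)=\int_0^a\chi(10r-1)\,dr,\qquad \Psi_k(z)=\chi(3-10z_k)\,\chi\Big(1-\sum_{j<k}\chi(5-10z_j)^2\Big).$$
The unscaled local objectives are
$$\tilde f_i(x)=\tfrac12\|x\|^2-C_1\sum_k\psi(z_k)-\sum_k\Psi_k(z)H_{k,i},\tag{6}$$
where
$$H_{k,i}=\begin{cases}C_2\frac n{|\mathcal A|}\langle v_{k,i},p\rangle,&i\in\mathcal A,\\[3pt]100\frac n{|\mathcal B|}\,z_k\,\chi(4\langle v_k,p\rangle-1),&i\in\mathcal B,\\[3pt]0,&\text{otherwise.}\end{cases}$$
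The absolute constants $C_2$ and then $C_1$ are chosen in Step 3. Let $\tilde f$ be the average of the $\tilde f_i$. Steps 2 and 3 assume (5).

*Step 2: Admissibility.* Near any $z$, at most one $\Psi_k$ is not identically zero. Indeed, let $k$ be the first index with $z_k\le0.3$. For smaller indices, the first factor vanishes nearby. For larger indices, the second factor vanishes nearby. If no such $k$ exists, all terms vanish nearby.

Each $\Psi_k$ has gradient and Hessian bounded in norm by an absolute constant. To see this, put $R=\sum_{j<k}\chi(5-10z_j)^2$. The derivatives of $\chi(1-R)$ vanish unless $R<1$. Moreover, $\|\nabla R\|\le C\sqrt R$, and $\nabla^2R$ is diagonal with bounded entries.

Consequently, the last sum in (6) has first and second derivatives of norm $O(1+\alpha)$ in $(z,p)$. The map $x\mapsto(z,p)$ acts block by block, and its Jacobian is bounded and Lipschitz with absolute constants. The sum of the $\psi(z_k)$ has a block-diagonal, bounded Hessian.

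Thus, for some $\ell=C_3(1+\alpha)$, every $\tilde f_i$ is $\ell$-smooth and $\|\nabla\tilde f_i-\nabla\tilde f\|\le\ell$. Also $\tilde f(0)-\inf\tilde f=O(M)$. Set
$$\lambda=10\epsilon\ell/L,\qquad f_i(x)=(L\lambda^2/\ell)\,\tilde f_i(x/\lambda).$$
Then $f_i$ is $L$-smooth, and $\nabla f_i(x)=10\epsilon\nabla\tilde f_i(x/\lambda)$. The dissimilarity is at most $10\epsilon\ell\le\zeta$. The initial gap is $O(\epsilon^2\ell M/L)$, which is at most $\Delta$ when $c_1$ is small.

For the sampled key, the oracle adds $\mathsf N(0,\sigma^2I/d)$ noise to the gradient. For the split key, the oracle is exact. We work in unscaled coordinates from now on.

*Step 3: Stationarity forces every $z_k\ge1/2$.* Suppose that $\|\nabla\tilde f(x)\|\le0.1$, and that $k$ is the first index with $z_k<1/2$. Write $\tilde f=\frac12\|x\|^2-\Phi(z,p)$. Then
$$\nabla_{x_k}\tilde f=x_k-\phi'(x_k)\,(\partial_{z_k}\Phi)\,\theta_k.$$
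If $\partial_{z_k}\Phi\ge100$, Lemma 5 gives $z_k\ge7/8$, a contradiction. We verify this inequality in two cases.

If $z_k\ge0.2$, then $\psi'(z_k)=1$. By (5) and Step 2, the client average of the last sum in (6) has derivative bounded by a constant depending only on $C_2$ and $\chi$. Choosing $C_1$ large gives the inequality.

If $z_k<0.2$, then $\Psi_k=1$ and $\partial_{z_k}\Psi_k=0$, and all other $\Psi_j$ vanish nearby. Therefore $\nabla_{x_0}\tilde f=x_0-\phi'(x_0)w$, where
$$w=C_2\bar v_k+400\,z_k\,\chi'(4\langle v_k,p\rangle-1)\,v_k.$$
For $C_2$ large, $\|w/C_2-v_k\|\le0.11$. Hence $\|w\|\ge0.79\,C_2\ge100$ and $\langle v_k,w/\|w\|\rangle\ge0.68$. Lemma 5 now gives
$$\langle v_k,p\rangle\ge0.68-1.1/8>1/2.$$
So $\chi(4\langle v_k,p\rangle-1)=1$, and $\partial_{z_k}\Phi=C_1\psi'(z_k)+100\ge100$.

*Step 4: A simulated oracle.* We no longer assume (5), and we do not condition on it. Consider a protocol using $T\le(M-1)t/2$ rounds. Run it against an oracle that keeps a *level* $k$, initially one.

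A query *opens* level $k$ if it comes from $\mathcal B$ and has $\langle v_k,p\rangle\ge1/4$. The oracle works as follows.

- It answers an opening query using (6) with $\theta_{k+1},\dots,\theta_M$ replaced by zero.
- It answers any other query using (6) with $\theta_k,\dots,\theta_M$ replaced by zero.
- It adds the same gradient noise as the true oracle.
- After a round containing an opening query, it raises the level by one. The simulation stops if level $M$ is reached.

Answers at level $k$ involve no key with index above $k$. Only opening answers involve $\theta_k$. Among non-opening answers, only those given to $\mathcal A$ involve the $k$th key.

A simulated answer is correct whenever $z_j<0.1$ for all $j\ge k$. Near such a point, $\psi(z_j)=0$ for $j\ge k$, and $\Psi_j=0$ for $j>k$. The functions $\Psi_1,\dots,\Psi_k$ are unchanged when $z_k,\dots,z_M$ are set to zero. The only remaining dependence on $z_k$ is through $H_{k,i}$ for $i\in\mathcal B$, and that term vanishes near a non-opening query.

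All queries made at levels at most $j$ are generated without using $\theta_j$. If level $M$ is not reached, the output is generated without using $\theta_M$. Apply (F1) and a union bound. Outside an event of probability
$$(nT+1)Me^{-d_1/200}\le0.01,$$
all simulated answers are correct, and an output produced below level $M$ has $z_M<0.1$. By Step 3, such an output fails whenever (5) holds.

*Step 5: Each level is a key game.* Condition on everything that determines the run before level $k$, including the earlier keys and directions. The $k$th key still has its original law.

Until the level opens, clients outside $\mathcal A$ can simulate their own answers. The answer to $i\in\mathcal A$ at $x$ is a known vector, plus $\Gamma(x)v_{k,i}$, plus the oracle noise. Here $\Gamma(x)$ is a known matrix, and Step 2 gives $\|\Gamma(x)\|\le C_4$.

For the split key, the client can compute this answer from its observation in the game. For the sampled key, the unscaled oracle noise has covariance $\sigma^2I/(100\epsilon^2d)$. Take $c_0=1/(20C_4)$. Then $\Gamma(x)s\xi$ has smaller covariance than the oracle noise. The client can therefore simulate its answer from $v_k+s\xi$ by adding independent Gaussian noise.

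The protocol thus defines a strategy for the key game, in which clients in $\mathcal B$ name $\phi(x_0)$. By hypothesis, each level opens within $t$ rounds with conditional probability at most $1/10$.

Reaching level $M$ within $T$ rounds requires this to happen for at least half of the first $M-1$ levels. By Markov's inequality, that has probability at most $1/5$. So the probability that (5) holds and the true run succeeds is at most $0.21$.

A protocol succeeding with probability $2/3$ on every admissible instance would make this probability at least $0.66$. Hence $T^*>(M-1)t/2\ge cKt/(1+\alpha)$. ∎

**Proof of Lemma 7.** Each broadcast is determined by the sender's input and the earlier part of $\Pi$. The likelihood of $\Pi$ given $g$ is therefore a product of factors, each involving at most one $g_i$. Consequently, the $g_i$ are independent given $(v,\Pi)$.

Put $m_i=\mathbb E[\xi_i\mid v,\Pi]$. For $i\ne j$, conditional independence gives
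$$\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0.$$
The first inequality of (F2) gives $\mathbb E\|m_i\|^2\le\frac2{d_0}I(g_i;\Pi\mid v)$.

As a function of $v$, the likelihood $p(\Pi\mid v)$ is a Gaussian average of a bounded function. It is smooth and almost surely positive. Differentiating under the integral,
$$\nabla_v\log p(\Pi\mid v)=\sqrt\gamma\,d_0\sum_im_i.$$
Apply the logarithmic Sobolev inequality to the posterior law of $v$, and average over $\Pi$:
$$I(v;\Pi)\le\frac{\gamma d_0}2\sum_i\mathbb E\|m_i\|^2\le\gamma\sum_iI(g_i;\Pi\mid v)\le\gamma\,I(g;\Pi\mid v).$$
The last step uses the independence of the $g_i$ given $v$.

On (C), compare each of the $nt$ broadcasts with pure noise. Each contributes relative entropy at most $dP/(2D^2)$, so $I(g;\Pi\mid v)\le ntd/(2\omega)$. On (D), each broadcast has entropy at most $d/(2\omega)+\log2\le2d/\omega$. In both cases, $I(v;\Pi)\le2\gamma ntd/\omega$. ∎
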